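# Learning Sparse Orthonormal Transforms From a Nearly Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A library of $K$ orthonormal transforms of size $N$ has about $KN^2/2$ parameters, and existing distribution-free guarantees ask for at least that many training signals. We show that nearly $KN$ signals suffice. For $J$ independent samples from any distribution on the unit ball, the expected largest gap between training and true nonlinear approximation cost is $O(\sqrt{KN/J}\,\log^3J)$. The maximum is over all libraries and all sparsity levels. If the library includes a fixed transform such as the DCT, the bound holds at each sparsity level for unbounded signals, relative to the root-mean-square cost of that transform. Unless $K$ is exponentially large in $N$, no learning rule improves the worst-case rate by more than the logarithmic factor. Orthonormality cannot be relaxed to good conditioning: for every small $\delta$, we construct dictionaries within distance $\delta$ of the identity whose gap stays of order $\delta$ up to $N^2/\mathrm{polylog}\,N$ samples. The results concern the amount of data, not the computation needed to minimize the training cost.

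***Index Terms*—** Sparse orthonormal transforms, sample complexity, nonlinear approximation, dictionary learning, linear sketches.

## I. Introduction

A transform learned from data is useful only if its performance on the training set carries over to new signals. Sezer, Guleryuz, and Altunbasak [1] learn a library of $K$ sparse orthonormal transforms (SOTs) by minimizing distortion plus a multiple of the number of retained coefficients. Each signal is coded with the member of the library that suits it best, and no signal model is assumed. In [1, Sec. III-A] they identify a statistical limit on the method: larger transforms capture more regularity but are harder to learn. In this paper we determine how much harder, up to logarithmic factors.

Earlier guarantees are of two kinds. The first assumes that the signals are generated from a true dictionary with random sparse coefficients. Recovery from nearly $N$ samples is then possible [5], [6], [7], but such models are what the SOT is meant to avoid.

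The second kind allows an arbitrary distribution on the unit ball. Gribonval *et al.* [2] treat orthonormal dictionaries explicitly and bound the gap between training and true cost by a quantity of order $\sqrt{N^2\log J/J}$. The sparse coding bounds of Vainsencher, Mannor, and Bruckstein [3] and of Maurer and Pontil [4] also need at least order $N^2$ samples for a square dictionary. To our knowledge these are the best available bounds that cover all sparsity levels. They leave three questions open, which we answer for independent, identically distributed training signals.

- *Transform Size:* Must the training set grow like the number of parameters? It need not. For signals in the unit ball, order $KN\epsilon^{-2}\log^6(KN/\epsilon)$ samples give accuracy $\epsilon$ at all sparsity levels at once. When $N$ is even and $2KN\le e^{N/8}$, order $KN\epsilon^{-2}$ samples are necessary in the worst case.
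- *Scale of the Error:* In compression, the cost is often a small fraction of the signal energy, so an error bound proportional to the energy says little. The block codec of [1] keeps the DCT as an additional class. For such libraries our bound is proportional to the root-mean-square cost of the DCT, however large the energy is.
- *Role of Orthonormality:* The case for orthonormality in [1] rests on easy coefficient computation and quantization. We find a statistical advantage as well. Every family of orthonormal transforms can be learned from nearly $N$ samples, whereas some families of almost orthonormal dictionaries need nearly $N^2$.

The upper bound rests on a short description of a transform. We show that its cost on a given list of signals can be recovered, to relative accuracy $\epsilon$, from the inner products of the signals with only $\epsilon^{-2}\,\mathrm{polylog}$ vectors. These vectors are positions of a random walk whose steps are the basis vectors.

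Several ideas are borrowed. Estimating a sum over coordinates from random linear measurements, using medians of means, comes from data streams [10], [11]. Pettie and Wang [12] relate such sketches to Lévy processes. Our telescoping estimator follows the multilevel Monte Carlo principle [13]. Random projections and short randomized descriptions have given generalization bounds for clustering [8] and for neural networks [14]. Jambulapati *et al.* [9] prove a related nearly linear bound for sums of ridge functions. They reweight the data nonuniformly, whereas we need independent samples and a minimum over $K$ transforms.

Section II gives the definitions and results. Section III proves the main bound, and Section IV concludes. The lower bounds are proved in the appendices.

## II. Sample Complexity of Sparse Orthonormal Transforms

### A. Preliminaries

Let $x$ be a random vector in $\mathbb R^N$, $N\ge2$, and let $x^1,\dots,x^J$, $J\ge2$, be independent copies. We write $\hat E$ for the average over these copies. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural and matrix norms are operator norms. If a supremum is not measurable, its expectation is an outer expectation.

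*Definition 1 (Nonlinear Approximation Cost [1]):* For a matrix $\mathbf G$ with unit columns $g_i$ and for $\lambda>0$, let
$$c_\lambda(\mathbf G,x)=\min_\alpha\{\|x-\mathbf G\alpha\|^2+\lambda\|\alpha\|_0\}.\tag{1}$$

If $\mathbf G$ is $N\times N$ and orthonormal, hard thresholding solves (1), and
$$c_\lambda(\mathbf G,x)=\sum_{i=1}^N\min\{(g_i^Tx)^2,\lambda\}=\|x\|^2-\sum_{i=1}^N\big((g_i^Tx)^2-\lambda\big)_+.\tag{2}$$
For such $\mathbf G$, let $e_n(\mathbf G,x)$ be the squared error left after keeping the $n$ largest coefficients.

*Definition 2 (Library Cost):* A *baseline* is a measurable function $b\ge0$, fixed before training, with $\|b\|_2=E[b(x)^2]^{1/2}<\infty$. The cost of a library $\mathcal L=(\mathbf G^1,\dots,\mathbf G^K)$ of orthonormal transforms is
$$\mathcal C(\mathcal L)=E\big[\min\{b(x),c_\lambda(\mathbf G^1,x),\dots,c_\lambda(\mathbf G^K,x)\}\big].$$
The training cost $\hat{\mathcal C}(\mathcal L)$ uses $\hat E$ in place of $E$.

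*Remark:* By (2), the baseline $b(x)=\|x\|^2$ has no effect, and $\mathcal C$ is then the classified SOT cost of [1]. The baseline $b(x)=c_\lambda(\mathbf H,x)$ adds a fixed orthonormal transform $\mathbf H$ to the library. It is at most $N\lambda$, so it requires no assumption on the distribution.

It is convenient to work with a larger class of costs.

*Definition 3 (Additive Costs):* The class $\mathcal F$ consists of all functions
$$F(x)=\sum_{i=1}^L\phi_i\big((w_i^Tx)^2\big),$$
where $L$ is any positive integer, the $w_i$ are any vectors in $\mathbb R^N$, and each $\phi_i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\phi_i(0)=0$.

*Remark:* The class contains (2) for every orthonormal $\mathbf G$ and every $\lambda$. It also contains $\|\mathbf Wx\|_0$ and $\|\mathbf Wx\|_p^p$, $0<p\le2$, for analysis matrices $\mathbf W$ with any number of rows.

### B. Upper Bounds

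Put
$$\rho=\sqrt{KN/J}\,\log^3J.$$

**Proposition 1 (Main Bound):** For every distribution on $\mathbb R^N$, every baseline $b$, and every $K\ge1$,
$$E\sup_{F_1,\dots,F_K\in\mathcal F}\big|(E-\hat E)\min\{b,F_1,\dots,F_K\}\big|\le C\,\|b\|_2\,\rho.\tag{3}$$
If $E\|x\|^4<\infty$, then also
$$E\sup_{n,\mathbf G^1,\dots,\mathbf G^K}\big|(E-\hat E)\min_k e_n(\mathbf G^k,x)\big|\le C\,\big(E\|x\|^4\big)^{1/2}\rho,\tag{4}$$
where $1\le n\le N$ and the $\mathbf G^k$ are orthonormal.

*Proof:* See Section III. ∎

**Corollary 2 (SOT Design):** Fix $\lambda$, a baseline $b$, and any family of libraries of $K$ orthonormal transforms. Suppose $\hat{\mathcal L}$ minimizes the training cost over the family to within $\eta$. Then
$$E\,\mathcal C(\hat{\mathcal L})\le\inf_{\mathcal L}\mathcal C(\mathcal L)+\eta+C\|b\|_2\,\rho,$$
where the infimum is over the same family.

*Proof:* By (3), $E\,\mathcal C(\hat{\mathcal L})\le E\,\hat{\mathcal C}(\hat{\mathcal L})+C\|b\|_2\rho$. For each fixed $\mathcal L$ in the family, $E\,\hat{\mathcal C}(\hat{\mathcal L})\le E\,\hat{\mathcal C}(\mathcal L)+\eta=\mathcal C(\mathcal L)+\eta$. ∎

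*Discussion:* Because (3) is uniform, it applies to the output of any design algorithm, including one that stops at a local minimum. With the DCT as baseline, it says that the gain over the DCT measured in training predicts the gain on new signals. The expected discrepancy is at most $C\rho$ times the root-mean-square DCT cost. The vector $x$ may consist of pixels, lapped transform coefficients, or wavelet coefficients, as in the three designs of [1].

For one transform and an error measured against the energy, a separate argument gives an explicit constant and a smaller logarithm.

**Proposition 3 (One Transform):** If $E\|x\|^4<\infty$, then for each $\lambda>0$,
$$E\sup_{\mathbf G^T\mathbf G=\mathbf I}(E-\hat E)\,c_\lambda(\mathbf G,x)\le\sqrt{\frac{8N\log N}{J}\,E\|x\|^4}.$$

*Proof:* Condition on the sample. Let $\sigma_j$ be independent uniform signs, and put
$$\mathbf A_j=x^j(x^j)^T,\qquad \mathbf V=\sum_j\mathbf A_j^2,\qquad Z(g)=\sum_j\sigma_j\min\{g^T\mathbf A_jg,\lambda\}.$$
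For $\theta>0$ and orthonormal $\mathbf G$,
$$\sum_iZ(g_i)\le\tfrac\theta2\operatorname{Tr}\mathbf V+N\sup_{\|g\|=1}\big\{Z(g)-\tfrac\theta2g^T\mathbf Vg\big\}.$$

The contraction principle, in the form that allows an additive offset [16], lets us remove the 1-Lipschitz maps $\min\{\cdot,\lambda\}$. The expected supremum is therefore at most the expected largest eigenvalue of $\sum_j\sigma_j\mathbf A_j-\frac\theta2\mathbf V$. This is at most $(\log N)/\theta$, by Jensen's inequality and the matrix moment bound [17]
$$E\operatorname{Tr}\exp\Big(\theta\sum_j\sigma_j\mathbf A_j-\tfrac{\theta^2}2\mathbf V\Big)\le N.$$
Optimizing over $\theta$ gives $E_\sigma\sup_{\mathbf G}\sum_iZ(g_i)\le\sqrt{2N\log N\,\operatorname{Tr}\mathbf V}$. Symmetrization contributes the factor $2/J$, and $E\operatorname{Tr}\mathbf V=J\,E\|x\|^4$. ∎

### C. Lower Bounds

A *learning rule* is any map, possibly randomized, from training sets to libraries of $K$ orthonormal transforms. Its *excess cost* is $E\,\mathcal C(\hat{\mathcal L})-\inf_{\mathcal L}\mathcal C(\mathcal L)$. In the rest of this section the signals have unit norm and $b=1$.

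**Proposition 4 (Necessity):** Fix any learning rule.

(i) Let $N$ be even, $2KN\le e^{N/8}$, and $\lambda=9/10$. For every $J$, some distribution on the unit sphere gives excess cost at least $\frac1{160}\min\{1,\sqrt{KN/J}\}$.

(ii) Let $4\log(32K)/N\le\lambda\le1/4$ and $J\le KN/8$. Some distribution on the unit sphere gives excess cost at least $5/16$.

*Proof:* See Appendix I. ∎

*Remark:* Part (i) shows that Corollary 2 is optimal in the worst case, jointly in $K$, $N$, and $J$, up to the factor $\log^3J$. Part (ii) shows that order $KN$ samples are needed at small values of $\lambda$ too.

### D. Orthonormal vs. Nonorthogonal Transforms

When the columns of a dictionary are not orthogonal, the cost (1) no longer splits into a sum over coefficients. This can change the sample complexity by almost a factor of $N$.

**Proposition 5 (Almost Orthonormal Dictionaries):** There are positive absolute constants $\delta_0,c,C,N_0$ with the following property. For $0<\delta\le\delta_0$ and $N\ge N_0$, there are $\lambda>0$ and a finite family $\mathcal D$ of $N\times N$ matrices with unit columns and $\|\mathbf D-\mathbf I\|\le\delta$, such that whenever $J\le N^2/\log^CN$:

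(i) For some distribution on the unit sphere, every possible training set satisfies
$$\max_{\mathbf D\in\mathcal D}\,(E-\hat E)\,c_\lambda(\mathbf D,x)\ge c\delta.$$

(ii) For every rule that selects a member of $\mathcal D$ from $J$ samples, there is a distribution on the unit sphere under which its expected cost exceeds that of the best member by at least $c\delta$.

*Proof:* See Appendix II. ∎

*Remark:* The order $\delta$ cannot be increased. By (11) below, a dictionary within $\delta$ of an orthonormal transform has the same cost as that transform on unit vectors, up to $O(\delta)$. Part (i) shows that counting parameters gives essentially the right sample size for uniform convergence over square dictionaries, even very well conditioned ones. Part (ii) concerns selection within $\mathcal D$. It makes no claim about rules that may output other dictionaries.

## III. Proof of the Main Bound

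### A. A Random Walk That Measures the Cost

Let $q(u)=\min\{u^2,1\}$ and $\Delta(u,v)=q(u)+q(v)-q(u+v)$. The function $\sqrt q$ is even and subadditive. Hence $\sqrt{q(u+v)}$ lies between $|\sqrt{q(u)}-\sqrt{q(v)}|$ and $\sqrt{q(u)}+\sqrt{q(v)}$, and
$$|\Delta(u,v)|\le2\sqrt{q(u)q(v)}.\tag{5}$$
We also have
$$0\le\tfrac12\big(\Delta(u,v)+\Delta(u,-v)\big)\le4q(u)\sqrt{q(v)}+4q(v)\sqrt{q(u)}.\tag{6}$$
The lower bound holds because concavity gives
$$\tfrac12\big(q(u+v)+q(u-v)\big)\le\min\{u^2+v^2,1\}\le q(u)+q(v).$$
For the upper bound, the middle expression in (6) vanishes when $|u|,|v|\le1/2$. If, say, $|u|>1/2$, then $\sqrt{q(u)}\le2q(u)$ and (5) applies.

Consider a cost of the form
$$F(x)=\sum_{i=1}^La_i\,q(w_i^Tx),\qquad a_i\ge0.\tag{7}$$
Let $Z_1,\dots,Z_L$ be independent continuous-time random walks starting at zero, where $Z_i$ makes symmetric $\pm1$ jumps at total rate $a_i$. Set
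$$V(t)=\sum_iZ_i(t)\,w_i.$$
For a fixed signal $x$, write $F=F(x)$, $h(t)=E\,q(V(t)^Tx)$, and $H(t)=h(t)/t$.

**Proposition 6 (Cost as an Initial Slope):** For all $t>0$, $H(2t)\le H(t)\le F$. For $0<\tau\le1/8$,
$$0\le\min\{F,1\}-\min\{H(\tau),1\}\le230\sqrt\tau.\tag{8}$$

*Proof:* The probability of two or more jumps by time $t$ is $O(t^2)$, so $H(t)\to F$ as $t\to0$. The vector $V(2t)$ is a sum of two independent symmetric copies of $V(t)$. Taking expectations in (6) and using Jensen's inequality gives
$$0\le2h(t)-h(2t)\le8h(t)^{3/2}.$$
The left inequality gives $H(2t)\le H(t)$, and repeated halving gives $H(t)\le F$. The right inequality then gives $H(t/2)-H(t)\le2\sqrt2\,F^{3/2}\sqrt t$. Summing over $t=\tau,\tau/2,\dots$ yields
$$F-H(\tau)\le10F^{3/2}\sqrt\tau,$$
which proves (8) when $F\le8$.

Now let $F>8$. The average of $1-\cos\omega u$ over $\omega\in[0,2]$ is $1-\sin(2u)/(2u)$, which is at least $q(u)/2$. So some $\omega\in[0,2]$ satisfies
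$$\psi:=\sum_ia_i\big(1-\cos(\omega\,w_i^Tx)\big)\ge F/2>4.$$
We have $1-\cos\omega u\le2q(u)$ and $E\cos(\omega V(\tau)^Tx)=e^{-\tau\psi}$. Therefore $h(\tau)\ge(1-e^{-4\tau})/2\ge\tau$, and both minima in (8) equal 1. ∎

### B. Short Descriptions of Transforms

Estimating $H(\tau)$ directly would be wasteful, because $q(V(\tau)^Tx)/\tau$ can have a very large variance. We estimate the differences $H(t)-H(2t)$ instead. By (5), each difference has an unbiased estimator with variance at most $H(t)^2$.

**Proposition 7 (Description Length):** Let $T\ge2$ and $0<\epsilon\le1$, and let $x_1,\dots,x_M\in\mathbb R^N$ with $M\le T$. There is a set $\mathcal V\subset[0,1]^M$ with
$$\log|\mathcal V|\le CN\epsilon^{-2}\log^4T$$
such that for every $F\in\mathcal F$, some $v\in\mathcal V$ satisfies
$$\big|v_j-\min\{F(x_j),1\}\big|\le\epsilon\min\{F(x_j),1\}+1/T,\qquad j=1,\dots,M.\tag{9}$$

*Proof:* Only finitely many values of each $\phi_i$ matter. Replace $\phi_i$ by its piecewise linear interpolant through these values and the origin, continued by a constant. By concavity and monotonicity, the interpolant is a nonnegative combination of functions $\min\{\cdot,\lambda\}$. We may therefore assume that $F$ has the form (7).

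*1) Estimator:* Let $p$ be the least integer for which $\tau=2^{-p}$ satisfies $234\sqrt\tau\le1/T$. Then $p\le C\log T$. Put $t_l=2^{p-l}$ for $l=0,\dots,2p$. Draw vectors $V_l,V_l'$ with the law of $V(t_l)$, all independent, and set
$$X(x)=\sum_{l=1}^{2p}\frac{\Delta(V_l^Tx,\,V_l'^Tx)}{2t_l}.$$
The $l$th term has mean $H(t_l)-H(t_{l-1})$. By (5) and independence, its second moment is at most $H(t_l)^2\le H(\tau)^2$. Hence
$$EX=H(\tau)-H(t_0),\qquad\operatorname{Var}X\le2p\,H(\tau)^2,$$
and $0\le H(t_0)\le1/t_0=\tau$.

*2) Amplification:* Average $m=\lceil8p/\epsilon^2\rceil$ independent copies of $X$. By Chebyshev's inequality, the average is within $\epsilon H(\tau)$ of its mean with probability at least $3/4$. Take the median of $s$ independent averages, where $s$ is the least odd integer greater than $8\log T$. By Hoeffding's inequality, the median fails with probability at most $e^{-s/8}<1/M$.

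Thus one realization of the random vectors works for all the $x_j$. Fix it. At each $x_j$, the median differs from $H(\tau)$ by at most $\epsilon H(\tau)+\tau$.

*3) Rounding:* The median at $x_j$ is a fixed function of the numbers $q(u^Tx_j)$, where $u$ runs over the $r=6pms$ vectors of the types $V_l$, $V_l'$, and $V_l+V_l'$. This function does not depend on $F$. Round each of these numbers down to a multiple of $\tau^2$. Since $\sum_l1/(2t_l)\le1/\tau$, the median changes by at most $3\tau$.

Clip the result to $[0,1]$ and call it $v_j$. Then
$$\big|v_j-\min\{H(\tau),1\}\big|\le\epsilon\min\{H(\tau),1\}+4\tau.$$
Together with (8), this gives (9).

*4) Counting:* For one vector $u$, the $M$ rounded numbers are determined by the signs of the affine functions
$$u\mapsto u^Tx_j\pm\tau\sqrt i,\qquad j\le M,\quad1\le i\le\tau^{-2}.$$
There are $A=2M\tau^{-2}$ of these. Any $A$ affine functions on $\mathbb R^N$ have at most $\sum_{i\le N}2^i\binom Ai\le(2A+1)^N$ sign patterns, zero signs included. So at most $(2A+1)^{Nr}$ vectors $v$ can arise as $F$ varies. Finally, $r\le C\epsilon^{-2}\log^3T$ and $\log(2A+1)\le C\log T$. ∎

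*Remark:* The count involves neither the lengths of the signals nor the number of terms in $F$. This is why (3) is free of the signal energy and of $\lambda$.

### C. Classification and Chaining

*Proof of (3):* Condition on the sample, and put $b_j=b(x^j)$ and $B=(\sum_jb_j^2)^{1/2}$. Let $\mathcal U\subset\mathbb R^J$ be the set of vectors with coordinates
$$u_j=\min\{b_j,F_1(x^j),\dots,F_K(x^j)\}.$$
We claim that, for independent uniform signs $\sigma_j$,
$$E_\sigma\sup_{u\in\mathcal U}\Big|\sum_j\sigma_ju_j\Big|\le CB\sqrt{KN}\log^3J.\tag{10}$$
Symmetrization bounds the left side of (3) by $2/J$ times the expectation of the left side of (10). Since $EB\le\sqrt J\,\|b\|_2$, the claim implies (3).

The claim is trivial if $B=0$. Otherwise we may take $B=1$, because $\mathcal F$ is closed under positive scaling. Then every $b_j\le1$.

Apply Proposition 7 with $M=T=J$, and let $v^k$ approximate $F_k$. By (9), $\min\{b_j,v^1_j,\dots,v^K_j\}$ is within $\epsilon b_j+1/J$ of $u_j$. So for each $\epsilon\in(0,1]$, the set $\mathcal U$ has a Euclidean net of radius at most $\epsilon+2J^{-1/2}$ with at most
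$$\exp\big(CKN\epsilon^{-2}\log^4J\big)$$
points.

Use these nets at $\epsilon=2^{-l}$ for $l=0,\dots,l^*$, where $l^*=\lceil\log_2\sqrt J\rceil$. Write $u$ as its approximation in the first net, plus the differences of successive approximations, plus a remainder.

The term at level $l$ has norm at most $C2^{-l}$ and takes at most $\exp(CKN4^l\log^4J)$ values. By the sub-Gaussian maximal inequality, it contributes at most $C\sqrt{KN}\log^2J$ to (10). The remainder has norm at most $3J^{-1/2}$, so it contributes at most 3. Summing over the levels proves (10). ∎

*Proof of (4):* The bound is trivial if $J<N$, so let $J\ge N$. Take $b(x)=\|x\|^2$. For a unit vector $\bar x$,
$$e_n(\mathbf G,\bar x)=\sup_{0<\lambda\le1}\{c_\lambda(\mathbf G,\bar x)-n\lambda\}.$$
Indeed, $c_\lambda\le e_n+n\lambda$ always, and equality is approached as $\lambda$ tends to the $n$th largest squared coefficient. The expression in braces is $N$-Lipschitz in $\lambda$. Restricting $\lambda$ to multiples of $J^{-2}$ therefore changes the supremum by at most $1/J$.

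Let $F=c_1(\mathbf G,\cdot)/N$. This function belongs to $\mathcal F$, is at most 1, and satisfies $c_\lambda(\mathbf G,\bar x)=\lambda NF(\bar x/\sqrt\lambda)$. Apply Proposition 7 with $T=J^3$ to the points $\bar x^j/\sqrt\lambda$, where $\bar x^j$ runs over the normalized nonzero samples and $\lambda$ over the grid. One vector $v$ determines all the numbers $c_\lambda(\mathbf G,\bar x^j)$ to within $\epsilon+1/J$. It therefore determines every $e_n(\mathbf G,x^j)$ to within $(\epsilon+2/J)\,b_j$.

Take $K$ such vectors and one of the $N\le J$ values of $n$. This gives nets with the same bounds on radius and size as above, and the same chaining argument applies. ∎

## IV. Conclusion

With independent training signals, a library of $K$ sparse orthonormal transforms can be learned from a number of samples nearly proportional to its $KN$ basis vectors. No signal model is needed, and the error can be measured against the cost of a fixed transform kept in the library. The worst-case rate is optimal up to logarithms unless $K$ is exponentially large. The same uniform guarantee fails for dictionaries that are only approximately orthonormal. We have not determined the exact logarithmic factor or the best dependence on the accuracy at each fixed small $\lambda$.

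## Appendix I. Proof of Proposition 4

We use the spherical cap bound: if $x$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|g\|\le1$, then $\Pr((g^Tx)^2>s)\le2e^{-ds/2}$.

*Part (i):* The argument follows the hypercube method used for vector quantizers in [15]. Take $K$ independent Haar-distributed orthonormal bases and split each into $N/2$ pairs. From each pair $(u,v)$ form the four points $u$, $v$, and $(u\pm v)/\sqrt2$. This gives $2KN$ points.

Since $(2KN)^2e^{-N/4}\le1$, the cap bound shows that the bases can be chosen so that distinct points satisfy $|x^Tx'|\le1/\sqrt2$. Fix such a choice.

Say that a unit vector $g$ *serves* $x$ if $(g^Tx)^2>9/10$. No vector serves two points, because
$$(g^Tx)^2+(g^Tx')^2\le1+|x^Tx'|<1.8.$$
The basis vectors of a library therefore serve a set $S$ of at most $KN$ points. By (2), a point outside $S$ costs 1, and every point costs at least $9/10$.

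Give each pair an independent uniform sign. Let $s_x$ equal this sign for $x=u,v$, and its negative for the other two points. Assign $x$ the probability $(1+\eta s_x)/(2KN)$, where
$$\eta=\tfrac14\min\{1,\sqrt{KN/J}\}.$$
The points with $s_x=1$ form $K$ orthonormal bases, so the optimal cost is at most $1-(1+\eta)/20$. A library that serves $S$ exceeds the optimum by at least
$$\frac\eta{20}\Big(1-\frac1{KN}\sum_{x\in S}s_x\Big).$$

Two of these distributions that differ in one sign have relative entropy
$$\frac{2\eta}{KN}\log\frac{1+\eta}{1-\eta}\le\frac{5\eta^2}{KN}.$$
By Pinsker's inequality, the corresponding training sets are within total variation distance $1/2$. Hence $E[s_x\mathbf 1_{x\in S}]\le1/4$ for every point $x$, and $E\sum_{x\in S}s_x\le KN/2$. The excess cost, averaged over the signs, is at least $\eta/40$.

*Part (ii):* Let $x$ be uniform on the $KN$ columns of $K$ independent Haar-distributed orthonormal matrices. Every unit vector costs at least $\lambda$, and these matrices attain $\lambda$.

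Draw a test signal. The probability that it occurs in the training set is at most $1/8$. By Markov's inequality, the probability that more than $N/2$ training signals come from its matrix is at most $1/4$. So with probability at least $5/8$, neither event occurs.

In that case, condition on all sampled indices, the training signals, and the rule's randomness. The test signal is then uniform on the sphere of a subspace of dimension $d\ge N/2$. Each learned basis vector $g$ satisfies
$$E\big((g^Tx)^2-\lambda\big)_+\le\frac4d\,e^{-d\lambda/2}\le\frac8N\,e^{-N\lambda/4}\le\frac1{4KN}.$$
By (2), the conditional expected cost is at least $3/4$. The excess cost, averaged over the matrices, is at least $\frac58(\frac34-\frac14)=\frac5{16}$. ∎

## Appendix II. Proof of Proposition 5

We store an $n\times n$ table of bits in a small perturbation of the identity, so that solving (1) for a signal $x_{ab}$ reads out bit $(a,b)$. The notation in this appendix is local. We use two published results.

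- *Codes [18]:* For every $n$ there is a systematic binary code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{n'}$, with $n'\le Cn$ and minimum distance at least $cn$, that is computed by a Boolean circuit of size at most $Cn$.
- *Assignment testers [19, Sec. 9], building on [20]:* For every $\beta>0$ there are a finite alphabet $\Sigma$ and $\epsilon_0>0$ with the following property. Each Boolean circuit of size $s$ has a system of at most $s\,\mathrm{polylog}\,s$ constraints. Each constraint involves at most two variables, taken from the Boolean inputs and from auxiliary $\Sigma$-valued variables. Every accepted input extends to an assignment that satisfies all constraints. An assignment whose input part has relative Hamming distance at least $\beta$ from every accepted input violates at least a fraction $\epsilon_0$ of them.

*1) A constraint system:* Say that a string $(z,z')$ of length $2n'$ *encodes* $y\in\{0,1\}^n$ if $z\oplus z'=\mathrm{Enc}(y)$. Consider a circuit on $\nu=4n'$ inputs that accepts $w=(w^1,w^2)$ exactly when $w^1$ and $w^2$ encode strings with a 1 in a common position. Since the code is systematic, size $O(n)$ suffices.

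Call $w$ *positive* if it is accepted, and *negative* if it encodes two strings with disjoint supports. By the distance of the code, a negative $w$ has relative distance at least $2\beta$ from every accepted input, for an absolute $\beta>0$.

Apply the assignment tester. By repeating all its constraints equally often, we may assume that their number $m_0$ satisfies $\nu\le m_0\le n\,\mathrm{polylog}\,n$. For each input variable $v$, add $k=\lceil m_0/\nu\rceil$ copies of the constraint "$v$ equals $w_v$". There are now $m\le3m_0$ constraints.

If $w$ is positive, all of them can be satisfied. If $w$ is negative, every assignment violates at least $cm$ of them. Indeed, either the assignment differs from $w$ on at least a fraction $\beta$ of the inputs, or its input part is $\beta$-far from acceptance.

*2) A quadratic form:* We use a weighted version of the reduction in [21]. An *option* for an original constraint is a satisfying assignment of its variables, and has reward 1. An added constraint has two options, the two values of its variable. The one that agrees with $w_v$ has reward 1 and the other has reward 0.

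The set $O$ of options does not depend on $w$, and its size $M$ satisfies $2k\nu\le M\le Cm$. Writing the bits of $w$ as $\pm1$, the reward vector is
$$r(w)=r_0+\mathbf P_1w^1+\mathbf P_2w^2,\qquad\|r_0\|\le\sqrt M,\quad\|\mathbf P_i\|=\sqrt{k/2}.$$
Let $d_v$ be the number of constraints that involve $v$. Define a symmetric matrix $\mathbf B$ on $O$ by
$$B_{oo'}=\mathbf 1\{o\ne o'\text{ belong to one constraint}\}+\sum_v\frac1{d_v}\mathbf 1\{o,o'\text{ give }v\text{ different values}\}.$$
Its entries are nonnegative and its row sums are at most $3|\Sigma|^2$, so $\|\mathbf B\|\le C$. Put
$$R(w)=\max_{u\in\{0,1\}^O}\{r(w)^Tu-u^T\mathbf Bu\}\ge0.$$
We show that $R(w)=m$ for positive $w$, and $R(w)\le m-cm$ for negative $w$.

A maximizer $u$ selects at most one option per constraint, since dropping a second option loses at most 1 and gains at least 2. Thus $R(w)\le m$, and a satisfying assignment gives equality.

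In general, let $f$ be the number of constraints with no selected option of reward 1, so that $m-R(w)=f+u^T\mathbf Bu$. Suppose $t_v$ selected options involve $v$. Give $v$ a most frequent value among them, or any allowed value if $t_v=0$. Let $p_v$ be the number of these options that disagree with this value. At least $t_vp_v$ ordered pairs of selected options disagree at $v$, so
$$u^T\mathbf Bu\ge\sum_v\frac{t_vp_v}{d_v}\ge\sum_v\big(p_v-(d_v-t_v)\big)\ge\sum_vp_v-2f.$$
The resulting assignment violates at most $f+\sum_vp_v\le3(m-R(w))$ constraints. Step 1 now gives the claim for negative $w$.

*3) Signals and dictionaries:* Use one coordinate for each option, and $2n+1$ further coordinates with unit vectors $e_0$, $e_a$, and $e_b'$, where $1\le a,b\le n$. We can choose an even $n\ge N/\mathrm{polylog}\,N$ with $M+2n+1\le N$. Any remaining coordinates are unused. Let $\mathbf 1_O$ be the indicator vector of the option coordinates, and set
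$$x_{ab}=\mathbf 1_O+\sqrt M\,(e_0+e_a+e_b'),\qquad\|x_{ab}\|^2=4M.$$

Let $y\subset\{1,\dots,n\}^2$. Choose $w_a^1$ to encode row $a$ of the indicator matrix of $y$, and $w_b^2$ to encode the indicator of $\{b\}$. Then $w_{ab}=(w_a^1,w_b^2)$ is positive if $(a,b)\in y$, and negative otherwise.

Choose the first halves of these strings independently and uniformly. Each of the matrices $[w_1^i,\dots,w_n^i]$ then consists of two $n'\times n$ blocks, and within each block the entries are independent signs. Their expected norms are $O(\sqrt n)$, so we can fix a choice for which both matrices have norm at most $C\sqrt n$.

Define $\mathbf A_y$ to have nonzero rows only in $O$, to equal $\mathbf B$ on $O\times O$, to vanish on unused coordinates, and to satisfy
$$\mathbf A_ye_0=\frac{r_0-\mathbf B\mathbf 1_O}{\sqrt M},\qquad\mathbf A_ye_a=\frac{\mathbf P_1w_a^1}{\sqrt M},\qquad\mathbf A_ye_b'=\frac{\mathbf P_2w_b^2}{\sqrt M}.$$
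Since $kn\le M$, we have $\|\mathbf A_y\|\le C_1$ for an absolute constant $C_1$.

Put $\kappa=\delta/3\le1/8$ and $\eta=\kappa/C_1$. Let $\mathbf D_y$ be $\mathbf I+\eta\mathbf A_y$ with its columns normalized. Normalization does not affect (1), and $\|\mathbf D_y-\mathbf I\|\le2\kappa/(1-\kappa)\le\delta$.

*4) The cost:* Let $\mathbf D=\mathbf I+\mathbf E$ with $\|\mathbf E\|\le\kappa\le1/2$. For a set $S$ of coordinates, let $\mathbf D_S$ consist of the corresponding columns, and let $x_S$ be $x$ with the other coordinates set to zero. Then
$$\Big|\operatorname{dist}(x,\operatorname{span}\mathbf D_S)^2-\|x_{S^c}\|^2+2x_{S^c}^T\mathbf Ex_S\Big|\le25\kappa^2\|x\|^2.\tag{11}$$
To see this, put $z=x-\mathbf Dx_S=x_{S^c}-\mathbf Ex_S$, and let $\boldsymbol\Pi$ project onto the span. The squared distance is $\|z\|^2-\|\boldsymbol\Pi z\|^2$. Moreover,
$$\|\boldsymbol\Pi z\|\le\frac{\|\mathbf D_S^Tz\|}{1-\kappa}\le\frac{\|z_S\|+\kappa\|z\|}{1-\kappa}\le5\kappa\|x\|.$$
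Expanding $\|z\|^2$ gives (11).

For $x=x_{ab}$, it follows that $c_1(\mathbf D_y,x)$ is within $100\kappa^2M$ of
$$\min_S\big\{|S|+\|x_{S^c}\|^2-2\eta\,x_{S^c}^T\mathbf A_yx_S\big\}.\tag{12}$$
In (12) we may take $S$ inside the support of $x$. If $S$ omits one of the three large coordinates, the expression is at least $2M+2-4\kappa M\ge M+3$. Otherwise, with $u$ the indicator of $O\setminus S$, it equals
$$M+3-2\eta\big(r(w_{ab})^Tu-u^T\mathbf Bu\big).$$
Hence (12) equals $M+3-2\eta R(w_{ab})$.

Now rescale to the unit vectors $\bar x_{ab}=x_{ab}/(2\sqrt M)$, and take $\lambda=1/(4M)$. With $\gamma=(M+3-2\eta m)/(4M)$, Step 2 gives
$$\begin{aligned}|c_\lambda(\mathbf D_y,\bar x_{ab})-\gamma|&\le25\kappa^2&&\text{if }(a,b)\in y,\\c_\lambda(\mathbf D_y,\bar x_{ab})-\gamma&\ge c\kappa-25\kappa^2&&\text{if }(a,b)\notin y.\end{aligned}\tag{13}$$

*5) Sampling:* Let $\mathcal D=\{\mathbf D_y:|y|=n^2/2\}$, and let $J\le n^2/8$.

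For (i), take the uniform distribution on all $n^2$ signals. Given a training set, choose $y$ of size $n^2/2$ that contains every sampled pair. By (13), the true cost of $\mathbf D_y$ exceeds its training cost by at least $c\kappa/2-50\kappa^2$.

For (ii), choose $y$ uniformly among the sets of size $n^2/2$, and take the uniform distribution on the signals indexed by $y$. Suppose the rule returns $\mathbf D_{y'}$. At least $3n^2/8$ pairs are neither sampled nor in $y'$. Given the sample and the rule's randomness, each of them lies in $y$ with probability at least $3/8$. Thus $E|y\setminus y'|/|y|\ge9/32$. By (13), the average excess over the cost of $\mathbf D_y$ is at least $9c\kappa/32-50\kappa^2$.

When $\delta_0$ is small enough, both bounds are at least a constant multiple of $\delta$. ∎

## References

[1] O. G. Sezer, O. G. Guleryuz, and Y. Altunbasak, "Approximation and compression with sparse orthonormal transforms," *IEEE Trans. Image Process.*, vol. 24, 2015.

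[2] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] D. Vainsencher, S. Mannor, and A. M. Bruckstein, "The sample complexity of dictionary learning," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[6] K. Luh and V. Vu, "Dictionary learning with few samples and matrix concentration," arXiv:1503.08854.

[7] G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, "Simple alternating minimization provably solves complete dictionary learning," arXiv:2210.12816.

[8] C. Fefferman, S. Mitter, and H. Narayanan, "Testing the manifold hypothesis," *J. Amer. Math. Soc.*, vol. 29, 2016.

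[9] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying generalized linear models," in *Proc. STOC*, 2024.

[10] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[11] V. Braverman and R. Ostrovsky, "Zero-one frequency laws," in *Proc. STOC*, 2010.

[12] S. Pettie and D. Wang, "Sketching, moment estimation, and the Lévy–Khintchine representation theorem," in *Proc. ITCS*, 2025.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

[14] A. Daniely and E. Granot, "Generalization bounds for neural networks via approximate description length," in *Proc. NeurIPS*, 2019.

[15] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[16] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

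[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[20] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, 2008.

[21] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, 1996.
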